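# FlipDyn in Holder Coordinates: A Short Proof of the Takeover Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Banik and Bopardikar on `FlipDyn` with control, a finite-horizon zero-sum takeover game. Once the players are named by role, as holder and challenger, both cost-to-go matrices become one bilinear function whose saddle point is verified in two lines. Our results are: (i) For arbitrary dynamics, fixed control policies and non-negative costs, we obtain their Nash equilibrium (NE) takeover strategies and saddle-point value. Their uniqueness claim fails in four boundary cases, and we prove it in all others. (ii) In their linear-quadratic model, with quadratic next-step values, the same function shows that optimal linear gains under a mixed NE satisfy their equations. Their parameter $\eta$ is the square root of the probability that the resource changes hands. (iii) We show that these equations are not sufficient for optimality, and give a second-order test for local optimality.

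## I. Introduction

An attacker who seizes a cyber-physical system can steer it until the defender takes it back. The game `FlipIt` [1] models such contests over a static resource, and `FlipDyn` [2] makes the resource a dynamical system. Banik and Bopardikar [3] added control costs and control design, calling the result `FlipDyn-Con`. Later variants treat graphs [4] and cooperating players [5], [6].

The main theorem of [3], its Theorem 1, gives the NE takeover strategies and the value for arbitrary dynamics. The rest of that paper builds on it. Its proof finds the pure equilibria by comparing matrix entries, and imports the mixed equilibrium from [2], which invokes the general solution of $2\times2$ games. The second `FlipDyn` state is left to analogy, and the backward recursion is taken as given. The cooperative analogues in [5], [6] are also proved entry by entry.

Theorem 2 of [3] describes the optimal gains in the linear-quadratic (LQ) case. Its proof differentiates two rational objectives with respect to gain matrices, introduces two auxiliary parameters, and then identifies them. In contrast, we derive both theorems from one scalar function, for both players at once, without importing any result of game theory. The contributions are as follows.

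1. **Takeover strategies for general systems.** For fixed control policies and non-negative costs, all six cases of [3, Theorem 1] follow from the two lines (15) and (16) below. We also verify the NE over the whole horizon. Uniqueness is false as stated in [3], and we determine exactly when it holds.
2. **Control policies for LQ problems.** Given quadratic next-step values, one tangent-line inequality shows that optimal inputs solve ordinary quadratic problems. This yields the description of optimal gains in [3, Theorem 2]. It also yields the pure-takeover gains of [3, Theorem 3], except at one tie where they can fail.
3. **A corrected converse.** The conditions on $\eta$ are also treated in [3] as sufficient for optimality. We give a counterexample and a valid local test.

The tools are classical. The stage game resembles an inspection game (see [7]), writing a $2\times2$ payoff as a constant plus a product is a textbook device, and the passage from stages to the horizon follows Shapley [8]. That the strategies in the two states are complementary was observed in [2], [3]. Gross [9] expressed the derivatives of a game's value through its optimal strategies. Gains weighted by the probability that an input takes effect are familiar from control over lossy networks [10]. Our contribution is the common reduction and its use for both theorems.

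Section II defines the game, Section III treats general systems, Section IV treats LQ problems, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

We use the model of [3]. At time $k\in\{1,\dots,L\}$ the system has state $x_k\in\mathbb R^n$. It is held by player $\alpha_k\in\{0,1\}$, where $0$ is the defender and $1$ the adversary. Simultaneously, each player $j$ chooses to idle ($\pi_k^j=0$) or to take over ($\pi_k^j=1$). If exactly one player takes over, $\alpha_{k+1}$ is that player. Otherwise $\alpha_{k+1}=\alpha_k$. With control inputs $u_k$ and $w_k$,

$$
x_{k+1}=\begin{cases}F_k^0(x_k,u_k),&\alpha_{k+1}=0,\\ F_k^1(x_k,w_k),&\alpha_{k+1}=1.\end{cases}\tag{1}
$$

The defender minimizes, and the adversary maximizes, the expectation of $J=g_{L+1}(x_{L+1},\alpha_{L+1})+\sum_kC_k$, where

$$
C_k=g_k(x_k,\alpha_k)+(1-\alpha_k)m_k(u_k)-\alpha_kn_k(w_k)+\pi_k^0d_k(x_k)-\pi_k^1a_k(x_k).\tag{2}
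$$

A behavioral strategy assigns a takeover probability to each history. We write $\beta$ for the defender's probability and $\gamma$ for the adversary's. The players randomize independently.

**Definition 1.** A pair of strategies is an NE if neither player can improve $\mathbb E[J]$ by changing only its own strategy. The resulting $\mathbb E[J]$ is the saddle-point value.

## III. `FlipDyn-Con` for General Systems

### A. Saddle-point value

Fix the control policies $u_k,w_k$ as functions of the state. The functions $V_k^\alpha$ will be defined backward from $V_{L+1}^\alpha=g_{L+1}(\cdot,\alpha)$. At a given $(k,x)$, write $a=a_k(x)$, $d=d_k(x)$, and

$$
\begin{gathered}
s^0=g_k(x,0)+m_k(u_k),\qquad s^1=g_k(x,1)-n_k(w_k),\\
v^0=V_{k+1}^0(F_k^0(x,u_k)),\quad v^1=V_{k+1}^1(F_k^1(x,w_k)),\quad \Delta=v^1-v^0.
\end{gathered}\tag{3}
$$

With the defender choosing rows and "idle" listed first, the cost-to-go matrices are

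$$
\Xi^0=\begin{bmatrix}v^0&v^1-a\\ v^0+d&v^0+d-a\end{bmatrix},\qquad
\Xi^1=\begin{bmatrix}v^1&v^1-a\\ v^0+d&v^1+d-a\end{bmatrix}.\tag{4}
$$

In state $\alpha$, call player $\alpha$ the *holder* and the other player the *challenger*. Their respective takeover costs are

$$
(h,c)=(d,a)\ \text{ if }\alpha=0,\qquad (h,c)=(a,d)\ \text{ if }\alpha=1.\tag{5}
$$

### B. NE takeover strategies

**Assumption 1.** The costs $g_k,d_k,a_k,m_k,n_k$ are non-negative.

**Theorem 1.** *Under Assumption 1 and for fixed control policies, define strategies and values backward in time as follows.*

(Case $\alpha=0$)

| Condition | $\beta^*$ | $\gamma^*$ | $V_k^0(x)$ |
|---|---|---|---|
| $\Delta>\max\{a,d\}$ | $1-a/\Delta$ | $d/\Delta$ | $s^0+v^0+d-ad/\Delta$ |
| $a<\Delta\le d$ | $0$ | $1$ | $s^0+v^1-a$ |
| $\Delta\le a$ | $0$ | $0$ | $s^0+v^0$ |

(Case $\alpha=1$)

| Condition | $\beta^*$ | $\gamma^*$ | $V_k^1(x)$ |
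|---|---|---|---|
| $\Delta>\max\{a,d\}$ | $a/\Delta$ | $1-d/\Delta$ | $s^1+v^1-a+ad/\Delta$ |
| $d<\Delta\le a$ | $1$ | $0$ | $s^1+v^0+d$ |
| $\Delta\le d$ | $0$ | $0$ | $s^1+v^1$ |

*These strategies form an NE of the game started at any $(k,x,\alpha)$, with saddle-point value $V_k^\alpha(x)$. The NE takeover probabilities at time $k$ of that game are unique if and only if none of the following holds:*

$$
c=0\text{ and }\Delta>h;\qquad h=0;\qquad \Delta=c;\qquad \Delta=h>c.\tag{6}
$$

The proof is in Appendix A. The tables are the formulas of [3, Theorem 1]. As in [3], we call the case $\Delta>\max\{a,d\}$ *mixed*.

**Remark 1.** Uniqueness is asserted in [3] without the exceptions (6). For a counterexample take $L=1$, $\alpha_1=0$, $a=d=1$ and $g_2(x,\alpha)=\alpha$. Then $\beta=0$ forms an NE with every $\gamma$. For positive takeover costs, only the two ties in (6) can occur.

## IV. `FlipDyn-Con` for LQ Problems

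### A. Control policies

We fix $k$, omit it from the matrices, and adopt the LQ setting of [3].

**Assumption 2.** The dynamics are $F_k^0=Ex+Bu$ and $F_k^1=Ex+Hw$. The control costs are $u^\top Mu$ and $w^\top Nw$, with $M,N\succ0$. The takeover costs are $a=\bar a\,x^\top x$ and $d=\bar d\,x^\top x$, with $\bar a,\bar d\ge0$. The next-step values are $V_{k+1}^j(x)=x^\top P^jx$, with $P^j$ symmetric.

Through the tables, $V_k^0(x)$ and $V_k^1(x)$ depend on the current inputs $(u,w)$.

**Definition 2.** A pair $(u^*,w^*)$ is *optimal at $x$* if $u^*$ locally minimizes $V_k^0(x)$ given $w^*$, and $w^*$ locally maximizes $V_k^1(x)$ given $u^*$.

These are the two best-response problems posed in [3, Appendix B]. Since we ask only for local optima, Theorems 2 and 3 apply to global optima too. At $x\ne0$, varying a gain $K$ is equivalent to varying the input $Kx$.

For $\eta\in[0,1]$ put

$$
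R^0(\eta)=M+(1-\eta^2)B^\top P^0B,\qquad R^1(\eta)=N-(1-\eta^2)H^\top P^1H.\tag{7}
$$

The gains of [3], with signs absorbed, are

$$
K^*(\eta)=-(1-\eta^2)R^0(\eta)^{-1}B^\top P^0E,\qquad
W^*(\eta)=(1-\eta^2)R^1(\eta)^{-1}H^\top P^1E.\tag{8}
$$

The inverses exist, for example, under the conditions $R^0(0),R^1(0)\succ0$ of [3, Corollary 2], because $R^j(\eta)$ is a convex combination of $R^j(0)$ and $R^j(1)\succ0$.

**Theorem 2.** *Under Assumption 2, suppose that at every $x\neq0$ the pair $(Kx,Wx)$ is optimal and gives the mixed case. Let*

$$
\Pi=(E+HW)^\top P^1(E+HW)-(E+BK)^\top P^0(E+BK).
$$

*Then for each $x\ne0$ there is $\eta\in[0,1)$ such that $R^0(\eta),R^1(\eta)\succeq0$ and*

$$
\Pi\succ\bar d\,I,\qquad \Pi\succ\bar a\,I,\qquad \eta\,x^\top\Pi x=\sqrt{\bar a\bar d}\;x^\top x,\tag{9}
$$

$$
R^0(\eta)K=-(1-\eta^2)B^\top P^0E,\qquad R^1(\eta)W=(1-\eta^2)H^\top P^1E.\tag{10}
$$

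*Thus $K=K^*(\eta)$ and $W=W^*(\eta)$ whenever (8) is defined. Unless both gains vanish, $\eta$ is independent of $x$.*

The next result concerns a single state. It includes pure takeovers and does not assume linear policies.

**Theorem 3.** *Under Assumption 2, let $(u^*,w^*)$ be optimal at $x$, and evaluate $\Delta$ at this pair. Fix a holder $j\in\{0,1\}$, take $(h,c)$ from (5) with $\alpha=j$, and suppose $\Delta\ne c$. Put*

$$
\eta=\begin{cases}\sqrt{ad}/\Delta,&\Delta>\max\{a,d\},\\ 1,&c<\Delta\le h,\\ 0,&\Delta<c.\end{cases}\tag{11}
$$

*Then $\eta^2$ is the probability, under the NE of Theorem 1, that the holder loses the resource. Moreover, $R^j(\eta)\succeq0$ and*

$$
\begin{aligned}
R^0(\eta)u^*&=-(1-\eta^2)B^\top P^0Ex&&\text{if }j=0,\\
R^1(\eta)w^*&=(1-\eta^2)H^\top P^1Ex&&\text{if }j=1.
\end{aligned}\tag{12}
$$

Both theorems are proved in Appendix B. For the converse, the second-order calculation in [3] holds $\eta$ constant. That justifies part (i) below, but omits a term needed in part (ii).

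**Proposition 1.** *Under Assumption 2, let $(u^*,w^*)$ give the mixed case at $x$. Suppose both equations (12) hold with $\eta=\sqrt{ad}/\Delta$, and $R^0(\eta),R^1(\eta)\succ0$.*

*(i) If the takeover probabilities and the opponent's input are held fixed, each input is its holder's unique global optimum.*

*(ii) Let $b_0=B^\top P^0(Ex+Bu^*)$ and $b_1=H^\top P^1(Ex+Hw^*)$. The pair is optimal in the local sense of Definition 2 if both matrices*

$$
R^j(\eta)-\frac{4\eta^2}{\Delta}\,b_jb_j^\top,\qquad j=0,1,\tag{13}
$$

*are positive definite, and only if both are positive semidefinite.*

The proof is in Appendix C.

### B. A numerical example

Take a scalar system with $L=1$, $x=E=B=N=1$, $H=0$, $M=12$, $P^0=16$ and $P^1=6$. Then $w^*=0$ and $\Delta=6-16(1+u)^2$.

*Conditions (9) and (10) are not sufficient.* Let $\bar a=\bar d=1$ and $\eta=1/2$. Then $K^*(\eta)=-1/2$, $W^*(\eta)=0$ and $\Pi=2$. So (9) and (10) hold, with $R^0(\eta)=24$ and $R^1(\eta)=1$. However, $b_0=8$, and (13) equals $24-32<0$ for $j=0$. The input $u=-1/2$ is therefore not even a local minimizer.

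*The tie in Theorem 3 must be excluded.* Let $\bar a=2$ and $\bar d=6$. Since $\max\{\Delta-2,0\}\ge(\Delta-2)/4$, the defender's objective satisfies

$$
12u^2+16(1+u)^2+\max\{\Delta-2,0\}\ \ge\ 12u^2+12(1+u)^2+1\ \ge\ 7.
$$

It equals $7$ exactly at $u=-1/2$, where $\Delta=a$. Theorem 1 then has both players idle, yet the optimal gain is not $K^*(0)=-4/7$.

## V. Conclusion and Future Directions

Seen from the holder's side, both `FlipDyn` states are the same game. Its saddle point gives the takeover theorem, and the tangent to its value gives the LQ gain equations. The LQ results here concern one step with quadratic next-step values. Theorem 2 shows how restrictive exact linear solutions are: with positive takeover costs and a nonzero gain, it forces $\Pi$ to be a multiple of the identity. State-dependent $\eta$, as in Theorem 3, is a natural subject for further study.

## Appendix A: Proof of Theorem 1

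**i) One stage.** Let $r$ and $q$ be the takeover probabilities of the holder and the challenger. The resource changes hands with probability $(1-r)q$, and in either state this costs the holder $\Delta$. Hence the expected entry of $\Xi^\alpha$ is $v^\alpha+(-1)^\alpha\ell(r,q)$, where

$$
\ell(r,q)=hr-cq+(1-r)q\Delta.\tag{14}
$$

The holder minimizes $\ell$ and the challenger maximizes it.

If $\Delta\le\max\{c,h\}$, put $r^*=0$, $q^*=\mathbf 1_{\{\Delta>c\}}$ and $\varphi=(\Delta-c)q^*$. Then $h-\Delta q^*\ge0$, so

$$
\ell(0,q)=(\Delta-c)q\ \le\ \varphi\ \le\ \varphi+(h-\Delta q^*)r=\ell(r,q^*).\tag{15}
$$

If $\Delta>\max\{c,h\}$, put $r^*=1-c/\Delta$, $q^*=h/\Delta$ and $\varphi=h-hc/\Delta$. Then

$$
\ell(r,q)=\varphi-\Delta(r-r^*)(q-q^*).\tag{16}
$$

In both cases $\ell(r^*,q)\le\varphi\le\ell(r,q^*)$ for all $r,q\in[0,1]$. By (5), the tables list exactly these probabilities, together with $V_k^\alpha(x)=s^\alpha+v^\alpha+(-1)^\alpha\varphi$.

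**ii) The horizon.** From a given start there are finitely many histories. Conditionally on one that reaches $(k,x,\alpha)$,

$$
\mathbb E\big[C_k+V_{k+1}^{\alpha_{k+1}}(x_{k+1})\big]-V_k^\alpha(x)=(-1)^\alpha\big(\ell(r,q)-\varphi\big).\tag{17}
$$

The right side is at most $0$ if the defender uses its starred probability, and at least $0$ if the adversary does. Taking expectations and summing over time shows that each starred strategy guarantees the initial value of $V$ against every opposing strategy. This proves the NE property and the value.

**iii) Uniqueness.** Every NE strategy guarantees the value. Its first move must therefore guarantee $\varphi$ in (14). Otherwise, by (17), the opponent could gain at once and keep the gain by starred play.

Suppose that none of (6) holds. In (15), the inequalities are then strict for $q\ne q^*$ and $r\ne0$, respectively. In (16), $r^*$ and $q^*$ lie in $(0,1)$, so after any deviation the opponent can give the product either sign. Thus only $r^*$ and $q^*$ guarantee $\varphi$.

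Conversely, take the first condition in (6) that holds. Substitution in (14) shows that, respectively,

$$
(r,q)=(1,1),\qquad(1,0),\qquad\big(0,\tfrac{h}{h+c}\big),\qquad\big(1-\tfrac ch,\,1\big)
$$

is a saddle point different from $(r^*,q^*)$. Followed by starred play, it gives a second NE by (17). $\square$

## Appendix B: Proof of Theorems 2 and 3

**i) Theorem 3.** Let $\theta=(1-r^*)q^*$ be the probability that the resource changes hands. By Appendix A it equals $hc/\Delta^2$, $1$ or $0$ in the three cases of (11). Since $hc=ad$, we have $\theta=\eta^2$.

As a function of the gap $t$, the stage value is $\varphi(t)=0$ for $t\le c$, and $\varphi(t)=(t-c)\min\{1,h/t\}$ for $t>c$. For $t$ near $\Delta\neq c$,

$$
\varphi(t)-\varphi(\Delta)\le\theta\,(t-\Delta).\tag{18}
$$

Indeed, both sides vanish if $\Delta<c$. If $c<\Delta\le h$, the claim is $\varphi(t)\le t-c$. In the mixed case,

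$$
\varphi(t)-\varphi(\Delta)=\frac{hc}{\Delta}-\frac{hc}{t}=\theta\,(t-\Delta)-\frac{\theta\,(t-\Delta)^2}{t}.\tag{19}
$$

Write $(\xi,\Gamma,S,P)=(u,B,M,P^0)$ if $j=0$, and $(w,H,N,-P^1)$ if $j=1$. Put $\omega(\xi)=(Ex+\Gamma\xi)^\top P(Ex+\Gamma\xi)$. Changing the holder's input from $\xi^*$ to $\xi$ changes the gap to $t=\Delta-\omega(\xi)+\omega(\xi^*)$. For either holder, $\xi^*$ locally minimizes

$$
f(\xi):=(-1)^j\big(V_k^j(x)-g_k(x,j)\big)=\xi^\top S\xi+\omega(\xi)+\varphi(t).
$$

Let $Q(\xi)=\xi^\top S\xi+(1-\theta)\omega(\xi)$. By (18), for $\xi$ near $\xi^*$,

$$
0\le f(\xi)-f(\xi^*)\le Q(\xi)-Q(\xi^*).
$$

So $\xi^*$ locally minimizes the quadratic $Q$. Its Hessian $2R^j(\eta)$ is therefore positive semidefinite, and

$$
S\xi^*=-(1-\theta)\,\Gamma^\top P(Ex+\Gamma\xi^*).\tag{20}
$$

This is (12).

**ii) Theorem 2.** Here $\Delta=x^\top\Pi x$. The mixed case at all $x\ne0$ gives the two inequalities in (9). The choice $\eta(x)=\sqrt{ad}/\Delta<1$ gives the equation in (9). Part i) applies to both holders with this same $\eta(x)$, and gives $R^0,R^1\succeq0$.

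It remains to pass from inputs to gains. Stack the two equations (20) as $Xx=\lambda(x)Yx$, where $\lambda=1-\eta^2$ and

$$
X=\begin{bmatrix}MK\\ NW\end{bmatrix},\qquad
Y=\begin{bmatrix}-B^\top P^0(E+BK)\\ H^\top P^1(E+HW)\end{bmatrix}.
$$

If $Y=0$, then $X=0$ and both gains vanish. Otherwise choose a nonzero row $Y_i$. The row $X_i$ vanishes on $\ker Y_i$, so $X_i=\lambda_0Y_i$ for a constant $\lambda_0$. Hence $\lambda(x)=\lambda_0$ off $\ker Y_i$, and by continuity at all $x\ne0$. In both cases $X=\lambda(x)Y$ for every $x\neq0$, which is (10). $\square$

## Appendix C: Proof of Proposition 1

Use the notation of Appendix B and let $e=\xi-\xi^*$. By (12), $Q(\xi)-Q(\xi^*)=e^\top R^j(\eta)e$. With $(r^*,q^*)$ held fixed, (14) shows that the holder's objective is $Q$ plus a constant. This proves (i).

For (ii), note that $t-\Delta=\pm2b_j^\top e+O(\|e\|^2)$. Then (19) gives

$$
f(\xi)-f(\xi^*)=e^\top\Big(R^j(\eta)-\frac{4\eta^2}{\Delta}\,b_jb_j^\top\Big)e+O(\|e\|^3),
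$$

and both assertions follow. $\square$
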